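# Robustness of classifiers: from worst-case to mean curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Fawzi, Moosavi-Dezfooli and Frossard proved that the smallest label-changing perturbation in a random $m$-dimensional subspace of $\mathbb R^d$ has norm about $\sqrt{d/m}$ times the distance $r$ to the decision boundary. They assume that the curvature of the boundary is $O(m/(rd))$ at every point and in every direction. We remove this worst-case assumption. For the upper estimate, a one-sided bound on the *mean* curvature suffices, however large the principal curvatures are. The lower estimate needs only an averaged mean curvature. At a datapoint carrying Gaussian noise of variance $\sigma^2$ per coordinate, it needs no geometric assumption at all: every classifier obeys the lower estimate of a boundary with curvature $1/(\sigma\sqrt d)$. The bounds do not depend on the number of classes, and spheres attain each of them asymptotically, including the constants.

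## 1 Introduction

Accurate classifiers can often be fooled by very small, carefully chosen perturbations [2], although they tolerate much larger random ones. Fawzi, Moosavi-Dezfooli and Frossard [1] connected these observations through the *semi-random* regime, in which the perturbation is optimized within a random subspace of dimension $m$. Their main theorem says that this restriction multiplies the norm of the smallest fooling perturbation by about $\sqrt{d/m}$, provided that
$$\kappa r\le \frac{0.2}{\zeta_2}\,\frac md. \tag{1}$$
Here $r$ is the distance to the decision boundary, and $1/\kappa$ is the radius of the largest balls that fit on both sides of the boundary at all its points. The factor $\zeta_2\ge1$ depends on $m$ and on the failure probability, and tends to $1$ as $m\to\infty$.

A single strongly curved direction is enough to violate (1). A random subspace, however, sees an average over directions, in which curvatures of opposite signs can cancel. We prove that such averages govern the semi-random regime. Our contributions are the following.

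- We prove the upper estimate when the mean curvature is at most $(\frac12-o(1))\,m/(rd)$. Nothing is assumed about individual principal curvatures, and singular boundaries are allowed. The threshold $\frac12$ and the correction factor below it are optimal.
- We prove the lower estimate, again with the optimal correction factor, from a bound on spherical averages of the distance to the boundary.
- At a datapoint perturbed by Gaussian noise, we prove the lower estimate for *every* classifier, including ReLU networks of any size and with any weights.

The relation between random and adversarial robustness was established for linear classifiers in [3], and extended to curved boundaries and subspaces in [1]. Franceschi, Fawzi and Fawzi [4] treat other noise distributions, along a single direction, for boundaries locally confined between two hyperplanes. The closest later work is that of Dohmatob, Guo and Goibert [5]. They bound the fooling rate of a subspace from below when the gradient of the classifier is Lipschitz or nearly constant. For random subspaces their Lipschitz condition is a worst-case condition at the same scale as (1), and their converse assumes convexity. Curvature along typical directions of a subspace is used in [6] to study universal perturbations. Paiton et al. [7] measure the principal curvatures of trained networks, and find both signs at every boundary point they examine. Ford et al. [8] relate adversarial robustness to error in Gaussian noise by isoperimetry, and Georgiev et al. [9] probe decision boundaries with Brownian motion.

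Our proofs borrow several ideas. The link between mean curvature and the Laplacian of the distance function is classical; see [10]. The comparison in Lemma 6 is a form of Gordon's inequality [11], and applications of such comparisons to nonconvex problems appear in [12, 13]. Lemma 4 applies the second moment method to a hitting distribution, as in [14]. Building a perturbation from successive random directions is familiar from black-box attacks [15]. The new steps are a dimension-free argument that reaches the boundary using mean curvature alone, and a localization of Gordon's inequality that treats all distances to the boundary at once.

## 2 Definitions and notations

Let $d\ge3$ and let $f:\mathbb R^d\to\mathbb R^L$ be continuous. The label of $x$ is $\hat k(x)=\arg\max_k f_k(x)$. The decision boundary $\mathscr B$ is the closed set where the maximum is attained more than once, and we assume it is nonempty. We write $|\cdot|$ for the Euclidean norm and put
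$$u(x)=\operatorname{dist}(x,\mathscr B).$$
As in [1], reaching $\mathscr B$ counts as a change of label. The adversarial robustness and the robustness along a subspace $\mathcal S$ are then
$$r(x)=u(x),\qquad r_{\mathcal S}(x)=\inf\{|z|: z\in\mathcal S,\ x+z\in\mathscr B\}.$$
These are the quantities $\|\boldsymbol r^*\|_2$ and $\|\boldsymbol r^*_{\mathcal S}\|_2$ of [1]. The subspace $\mathcal S$ is always the span of $m$ independent standard Gaussian vectors, with $1\le m\le d$. We consider two kinds of datapoints.

- **Fixed datapoint.** We fix $x_0\notin\mathscr B$ and write $r=r(x_0)$, $r_{\mathcal S}=r_{\mathcal S}(x_0)$, $\hat k=\hat k(x_0)$ and $t_0=r\sqrt{d/m}$. The connected component of $\mathbb R^d\setminus\mathscr B$ containing $x_0$ is $\Omega$.
- **Noisy datapoint.** We take $X=x_0+\sigma g$, independent of $\mathcal S$, with any $x_0\in\mathbb R^d$ and $\sigma>0$.

Throughout, $g$ is a standard Gaussian vector, $v$ is uniform on $\mathbb S^{d-1}$, $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$, and $0<\delta<1$.

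## 3 Robustness of spherical classifiers

We begin with the case that will turn out to be extremal. Define
$$\Psi(a)=\frac{2}{1+\sqrt{1-2a}},\qquad a\le\tfrac12,$$
and $\Psi(-\infty)=0$. This function is increasing, with $\Psi(0)=1$ and $\Psi(\frac12)=2$. It satisfies
$$\Psi(a)=1+\tfrac a2\Psi(a)^2. \tag{2}$$

Let $\mathscr B$ be a sphere with center $x_0+\varrho n$, where $|n|=1$, and radius $\varrho\mp r$. The upper sign places $x_0$ outside the sphere and the lower sign inside. Put $\alpha=|P_{\mathcal S}n|$ and $r'=r(1\mp r/(2\varrho))$. The best perturbation in $\mathcal S$ is parallel to $P_{\mathcal S}n$, and its length $t$ is the least positive solution of $\alpha t=r'\pm t^2/(2\varrho)$. Thus
$$r_{\mathcal S}=\frac{r'}{\alpha}\,\Psi\Big(\pm\frac{r'}{\varrho\alpha^2}\Big),$$
and $r_{\mathcal S}=\infty$ if the argument exceeds $\frac12$.

Now let $m\to\infty$, $m/d\to0$ and $rd/(\varrho m)\to a$. Then $\alpha^2d/m\to1$ in probability, so
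$$\frac{r_{\mathcal S}}{r\sqrt{d/m}}\longrightarrow\Psi(\pm a) \tag{3}$$
in probability. For the upper sign this requires $a<\frac12$. When $a>\frac12$, the affine space $x_0+\mathcal S$ misses the sphere with probability tending to one.

## 4 Robustness of general classifiers

### 4.1 Mean curvature of the decision boundary

Where $u$ is smooth, $\Delta u$ is the sum of the principal curvatures of its level set. This suggests two definitions that require no smoothness.

- The **outer mean curvature** $\kappa_+$ is the least $c\ge0$ such that $\Delta u\le cd$, in the sense of distributions, on $\Omega\cap\mathbb B(x_0,6t_0)$.
- The **inner mean curvature** $\kappa_-$ is the least $c\ge0$ such that $\mathbb E\,u(x_0+\rho v)\ge r-c\rho^2/2$ for all $0\le\rho\le t_0$.

Either is infinite if no such $c$ exists. The second condition is an averaged one. By the divergence theorem, it holds if the mean of $\Delta u$ over each ball $\mathbb B(x_0,\rho)$, $\rho\le t_0$, is at least $-cd$.

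For a $C^2$ boundary, we count a principal curvature as positive when the boundary bends away from the class $\hat k$. The mean curvature is the *average* of the $d-1$ principal curvatures.

**Lemma 1.**

(i) *Suppose that each pairwise boundary $\mathscr B_k=\{f_k=f_{\hat k}\}$, $k\ne\hat k$, is a $C^2$ hypersurface separating its two classes, with mean curvature at most $\bar\kappa$, where $\bar\kappa\ge0$. Then $\kappa_+\le\bar\kappa$.*

(ii) *If $L=2$, the boundary is smooth and $\kappa r<1$, then $\kappa_+\le\kappa$ and $\kappa_-\le\kappa/(1-\kappa r)$.*

There is no reverse inequality. Section 5 gives a classifier with $\kappa=\infty$, $\kappa_+=0$ and small $\kappa_-$.

### 4.2 Robustness at a fixed datapoint

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every classifier.*

(a) *Let $\varepsilon=C\sqrt{\ln(2/\delta)/m}$ and $a=(1+\varepsilon)\kappa_+rd/m$. If $\varepsilon\le1$ and $a\le\frac12$, then with probability at least $1-\delta$,*
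$$\frac{r_{\mathcal S}}{r}\le(1+\varepsilon)\,\Psi(a)\sqrt{\frac dm}+\Psi(a)-1.$$

(b) *Let $\varepsilon'=C\sqrt{\ln(2d/\delta)/m}$. With probability at least $1-\delta$,*
$$\frac{r_{\mathcal S}}{r}\ge\frac{1}{1+\varepsilon'}\,\Psi\Big(-\kappa_-r\frac dm\Big)\sqrt{\frac dm}.$$

All proofs are in the appendix. By (3) and Lemma 1, spheres attain both bounds asymptotically when $\ln d\ll m\ll d$, and the threshold $\frac12$ cannot be raised.

To compare with [1, Theorem 2], assume (1), put $b=\kappa rd/m$, fix $\delta$, and let $m/\ln d\to\infty$. That theorem places $r_{\mathcal S}/t_0$ between $1-0.625b$ and $1+2.25b$, up to $o(1)$. Theorem 1 places it between $\Psi(-1.25b)\ge1-0.625b$ and $2\Psi(b)-1\le1+1.3b$.

The main gain, however, is in the hypothesis. For instance, if the pairwise boundaries have nonpositive mean curvature, part (a) gives $r_{\mathcal S}\le(1+\varepsilon)\sqrt{d/m}\,r$ at every datapoint, whatever the principal curvatures and the number of classes.

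The constant $C$ produced by our proof of (a) is very large, and (b) contains a term $\ln d$. For small $m$ and boundaries that satisfy (1), the explicit bounds of [1] therefore remain better. Section 5 shows that some lower bound on $m$ is unavoidable in (a).

### 4.3 Robustness at a noisy datapoint

At a fixed datapoint, a lower estimate requires some assumption: at the center of a sphere, $r_{\mathcal S}=r$ for every $\mathcal S$. The next result shows that noise in the datapoint can replace that assumption.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every classifier, every $x_0$, every $\sigma>0$ and every $m$. Let $X=x_0+\sigma g$ and $\varepsilon=C\sqrt{\ln(2m/\delta)/m}$. With probability at least $1-\delta$ over $X$ and $\mathcal S$,*
$$r_{\mathcal S}(X)\ \ge\ \Psi\Big(-\frac{r(X)}{\sigma\sqrt d}\,\frac dm\Big)\Big(\frac1{1+\varepsilon}\sqrt{\frac dm}-2\Big)\,r(X).$$

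The curvature of the classifier has been replaced by $1/(\sigma\sqrt d)$, the curvature of the sphere near which the noise concentrates. The proof uses only that $\mathscr B$ is closed. By conditioning, $x_0$ may be drawn from any data distribution, independently of $g$ and $\mathcal S$. The theorem also covers the purely random regime $m=1$.

The bound is asymptotically exact. Take $\sqrt d\ll m\ll d$ and a fixed $a>0$, and let $\mathscr B$ be the sphere of radius $\sigma\sqrt d\,(1+am/d)$ around $x_0$. Then $|X-x_0|\sim\sigma\sqrt d$ and $r(X)\sim\sigma am/\sqrt d$ in probability, so (3) gives the factor $\Psi(-a)$.

Combining the two theorems yields the full $\sqrt{d/m}$ law from the mean curvature of the boundary alone.

**Corollary 1.** *Consider a sequence of problems in which all pairwise boundaries are $C^2$ hypersurfaces separating their classes, with mean curvature at most $\bar\kappa$ in absolute value. Suppose that $m\to\infty$, $m/d\to0$ and*
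$$\Big(\bar\kappa+\frac1{\sigma\sqrt d}\Big)\,r(X)\,\frac dm\to0\quad\text{in probability}.$$
*Then $r_{\mathcal S}(X)\big/\big(r(X)\sqrt{d/m}\big)\to1$ in probability.*

If two labels each have probability bounded away from zero at $X$, Gaussian concentration gives $r(X)=O(\sigma)$ in probability. The term involving $\sigma$ is then negligible as soon as $m\gg\sqrt d$.

## 5 Examples

Let $d$ be even, write $x=(x',x'')\in\mathbb R^{d/2}\times\mathbb R^{d/2}$, and take $f_1=|x'|^2$ and $f_2=|x''|^2$. The boundary is a cone, so $\kappa=\infty$. On $\Omega=\{|x'|>|x''|\}$,
$$u=\frac{|x'|-|x''|}{\sqrt2},\qquad \Delta u=\frac{d/2-1}{\sqrt2}\Big(\frac1{|x'|}-\frac1{|x''|}\Big)\le0.$$
Hence $\kappa_+=0$.

**Typical datapoints.** Let $p=|x_0'|>q=|x_0''|>0$. For a unit vector $e$, put $\phi(s)=\mathbb E|se+\rho v'|$. The cosine of the angle between $e$ and $e+\xi$ is at least $1-2|\xi|^2$, and $\mathbb E|v'|^2=\frac12$. So $\phi'(s)\ge1-\rho^2/s^2$, and
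$$\mathbb E\,u(x_0+\rho v)\ge\frac{\phi(p)-\phi(q)}{\sqrt2}\ge r\Big(1-\frac{\rho^2}{q^2}\Big).$$
This gives $\kappa_-\le2r/q^2$.

For a standard Gaussian datapoint, $r$ is of order one and $q^2\sim d/2$. Theorem 1 then gives $r_{\mathcal S}\sim\sqrt{d/m}\,r$ whenever $m\gg\ln d$. In contrast, the nonzero principal curvatures at the nearest boundary point are $\pm\sqrt2/(p+q)$. Even if (1) were imposed only at that point, it would require $m\gtrsim\sqrt d$.

**An exceptional datapoint.** Let $x_0$ be the first basis vector, fix $m$, and let $d\to\infty$. Write $\mathcal S$ as the range of a Gaussian matrix $G$. Then
$$(f_1-f_2)(x_0+Gy)=(1+(Gy)_1)^2+y^\top Wy,$$
where $W$ is a signed sum of the outer products of the remaining rows of $G$. By the central limit theorem, $W/\sqrt d$ converges in law to a nondegenerate Gaussian symmetric matrix.

With limiting probability $p_m>0$, the matrix $W$ is positive definite, and $r_{\mathcal S}=\infty$. So Theorem 1(a) must require $m$ to be large in terms of $\delta$. With limiting probability $1-p_m$, there is a negative eigenvalue of order $\sqrt d$, and $r_{\mathcal S}/r=O(d^{1/4})$ in probability. So zero mean curvature on the smooth part of the boundary does not give the lower estimate at every point. This is why Theorem 1(b) uses $\kappa_-$ and Theorem 2 uses noise.

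## 6 Conclusion

The $\sqrt{d/m}$ law does not require a decision boundary that is nearly flat in every direction. Vulnerability to semi-random noise follows from a one-sided bound on mean curvature. The gain in robustness over adversarial noise holds for every classifier at most noisy datapoints, with a correction set by the ratio of the distance to the noise level. In both directions, spheres are asymptotically the worst case.

## Appendix

The standard facts (F1)–(F4) are stated in Section A.4. A Gaussian matrix has independent $N(0,1)$ entries, and $\|\cdot\|$ is the operator norm.

### A.1 Proof of Theorem 1(a) (upper bound)

We reveal the vectors spanning $\mathcal S$ in blocks, and use each block to move toward the nearest boundary point. This brings us within distance $O(r/m)$ of the boundary. Since the boundary may be highly curved even at that scale, we then reach it by a comparison with Brownian motion.

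Put $h=d\kappa_+$. In this subsection, replace $\Omega$ by $\Omega\cap\mathbb B(x_0,6t_0)$, and let $u$ be the distance to the complement of this bounded open set. On it, the new $u$ is the minimum of the old $u$ and a concave function. Both are superharmonic after subtracting $h|x|^2/(2d)$, so $\Delta u\le h$ still holds. The replacement preserves $r$ and changes $r_{\mathcal S}$ to $\min(r_{\mathcal S},6t_0)$. This is harmless, because the claimed bound on $r_{\mathcal S}$ is at most $5t_0$.

We have $|\nabla u|=1$ almost everywhere in $\Omega$. By approximation,
$$-\int\nabla u\cdot\nabla\phi\le h\int\phi \tag{4}$$
for every Lipschitz $\phi\ge0$ with compact support in $\Omega$.

**Lemma 2.** *If $p\notin\Omega$ and $s\ge0$, then $\mathbb E\,u(p+sg)\le s+hs^2/2$.*

*Proof.* Let $\phi\ge0$ be smooth on $\mathbb R^d$. Apply (4) to $(u-\eta)_+\phi$ and let $\eta\downarrow0$. This gives
$$\tfrac12\int u^2\Delta\phi=-\int u\,\nabla u\cdot\nabla\phi\le\int(1+hu)\phi.$$
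Take $\phi$ to be the heat kernel centered at $p$. The function $U(t)=\mathbb E\,u(p+\sqrt t g)^2$ then satisfies $U(0)=0$ and $U'\le1+h\sqrt U$. The function $W(t)=(\sqrt t+ht/2)^2$ satisfies $W(0)=0$ and $W'\ge1+h\sqrt W$.

With $\Theta(y)=\int_0^y(1+h\sqrt z)^{-1}dz$, we get $\Theta(U(t))\le t\le\Theta(W(t))$. Hence $U\le W$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 3 (one step).** *Let $\beta>0$, and suppose that $k=\lfloor u(x)/\beta\rfloor$ lies in $[1,d]$. Let $p=x+u(x)n$ be a nearest point of $\Omega^c$. For a uniformly random $k$-dimensional subspace $E$, put*
$$z=\beta\sqrt{kd}\,\frac{P_En}{|P_En|}.$$
*Then $u(x+z)/\beta$ is $5k$-subgaussian, with mean at most $\frac{h\beta}2k+6\sqrt k$.*

*Proof.* By invariance under rotations fixing $n$, the direction of $z$ has the law of $\alpha n+\sqrt{1-\alpha^2}\,w$. Here $w$ is uniform on the unit sphere of $n^\perp$, and $(\alpha,\sqrt{1-\alpha^2})=(|Pv|,|v-Pv|)$ for a fixed projection $P$ of rank $k$ and an independent $v$. This direction is a 1-Lipschitz function of each of $v$ and $w$. Applying (F1) in each variable gives the subgaussian parameter $kd(\frac1{d-1}+\frac1{d-2})\le5k$.

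For the mean, put $s=\beta\sqrt{k(1-\alpha^2)}\le\beta\sqrt k$, so that
$$x+z=p+\big(\beta\sqrt{kd}\,\alpha-u(x)\big)n+s\sqrt d\,w.$$
The variable $d\alpha^2$ has mean $k$ and variance $2k(d-k)/(d+2)\le2k$. Hence $\mathbb E|\sqrt d\,\alpha-\sqrt k|\le\sqrt2$, and the coefficient of $n$ has mean absolute value at most $\beta(\sqrt{2k}+1)$.

Realize $w$ as $g^\perp/|g^\perp|$, where $g$ is independent of $\alpha$ and $g^\perp$ is its projection onto $n^\perp$. Then
$$\mathbb E|\sqrt d\,w-g|^2\le1+\tfrac1d\,\mathbb E(d-|g^\perp|^2)^2\le3.$$
Lemma 2, applied conditionally on $\alpha$, now gives
$$\mathbb E\,u(x+z)\le\beta(\sqrt{2k}+1)+(\sqrt3+1)\beta\sqrt k+\tfrac12h\beta^2k\le6\beta\sqrt k+\tfrac12h\beta^2k.\qquad∎$$

The next lemma holds for an arbitrary closed set, with no loss in the dimension.

**Lemma 4 (Brownian motion to subspaces).** *Let $K\subset\mathbb R^d$ be closed, let $b>1$, let $B$ be a standard Brownian motion from $0$, and let $G$ be a $d\times3$ Gaussian matrix. Then*
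$$\mathbb P\big(Gy\in K\text{ for some }|y|\le b\big)\ge\tfrac1b\,\mathbb P\big(B_t\in K\text{ for some }t\in[1,b^2]\big).$$

*Proof.* Let $\gamma$ be the standard Gaussian measure. The process $O_t=e^{-t}B_{e^{2t}}$ is a stationary Ornstein–Uhlenbeck process with law $\gamma$ at each time. Denote its semigroup by $Q_t$.

The set $K'=\{z:\lambda z\in K\text{ for some }\lambda\in[1,b]\}$ is closed. Let $\tau$ be the first time $t\ge0$ at which $O_t\in K'$. The Brownian event in the statement implies $\tau\le\ln b$. It therefore suffices to show that $G\mathbb S^2$ meets $K'$ with probability at least $\mathbb P(\tau\le\ln b)/b$.

Let $U$ be the open $\eta$-neighborhood of $K'$, and let $\epsilon>0$. By the strong Markov property, the measure $\nu=\mathbb P(\tau\le\ln b,\ O_{\tau+\epsilon}\in\cdot\,)$ has a density. Put $\psi=\mathbf 1_U\min(N,d\nu/d\gamma)$. Since $\psi\,d\gamma\le d\nu$,
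$$\begin{aligned}\int_0^\infty e^{-t}\langle\psi,Q_t\psi\rangle_\gamma\,dt
&\le\mathbb E\Big[\mathbf 1_{\tau\le\ln b}\int_0^\infty e^{-t}\psi(O_{\tau+\epsilon+t})\,dt\Big]\\
&\le be^\epsilon\,\mathbb E\int_0^\infty e^{-t}\psi(O_t)\,dt=be^\epsilon\int\psi\,d\gamma.\end{aligned}$$

Let $Y$ be the average of $\psi(G\theta)$ over $\theta\in\mathbb S^2$, so that $\mathbb EY=\int\psi\,d\gamma$. Expand $\psi=\sum_j\psi_j$ by Hermite degree. The inner product of two independent uniform points of $\mathbb S^2$ is uniform on $[-1,1]$, so
$$\mathbb EY^2=\frac12\int_{-1}^1\sum_j\rho^j\|\psi_j\|_\gamma^2\,d\rho\le\sum_j\frac{\|\psi_j\|_\gamma^2}{j+1}=\int_0^\infty e^{-t}\langle\psi,Q_t\psi\rangle_\gamma\,dt.$$
By Cauchy–Schwarz,
$$\mathbb P(G\mathbb S^2\cap U\ne\emptyset)\ge\mathbb P(Y>0)\ge b^{-1}e^{-\epsilon}\int\psi\,d\gamma.$$
As $N\to\infty$, the integral tends to $\nu(U)$. As $\epsilon\to0$, path continuity gives $\nu(U)\to\mathbb P(\tau\le\ln b)$. Finally let $\eta\to0$, using the compactness of $G\mathbb S^2$. ∎

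**Lemma 5 (last step).** *For every $M\ge1$ there are $c_M,C_M>0$, depending only on $M$, with the following property. Suppose that $s>0$, $u(x)\le s$ and $hs\le M$. With probability at least $c_M$, a uniformly random 3-dimensional subspace contains a vector $z$ with $x+z\notin\Omega$ and $|z|\le C_Ms\sqrt d$.*

*Proof.* Rescale so that $s=1$. Put $\lambda=M+2$ and $F=e^{-\lambda u}$. Applying (4) to $F\phi$, for test functions $\phi\ge0$, gives
$$\tfrac12\Delta F\ge\tfrac12\lambda(\lambda-h)F\ge F$$
in the sense of distributions on $\Omega$.

Run a Brownian motion from a point $y$, and let $\tau_\eta$ be the first time at which $u\le\eta$. Sufficiently fine mollifications of $F$ satisfy the same inequality on $\{u>\eta/2\}$. Applying Itô's formula to them and using $F\le1$, we get $F(y)\le\mathbb E_ye^{-\tau_\eta}$. Letting $\eta\downarrow0$ gives $\mathbb E_ye^{-\tau_0}\ge e^{-\lambda u(y)}$.

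Let $T$ be the first time $t\ge1$ with $x+B_t\notin\Omega$. Lemma 2 gives $\mathbb E\,u(x+B_1)\le2+M/2\le\lambda$. By the Markov property and Jensen's inequality, $\mathbb Ee^{-(T-1)}\ge e^{-\lambda^2}$. With $b^2=\lambda^2+2$, this implies
$$\mathbb P(T\le b^2)\ge e^{-\lambda^2}-e^{-\lambda^2-1}\ge\tfrac12e^{-\lambda^2}.$$
Put $c_M=e^{-\lambda^2}/(4b)$. By Lemma 4, with probability at least $2c_M$ there is $y$ with $|y|\le b$ and $x+Gy\notin\Omega$. By Markov's inequality, $\|G\|^2\le3d/c_M$ except with probability $c_M$. We may take $C_M=b\sqrt{3/c_M}$. ∎

**Proof of the upper bound.**

*Parameters.* Put $M=96^2$, $\ell=\ln(3/\delta)$, $N=\lceil\ell/c_M\rceil$ and $m'=m-3N$. Let $\varepsilon_0=C_0\sqrt{\ell/m}$ and $m_0=m/(1+\varepsilon_0)$. We take $C$ large compared with $C_0$, so that $\varepsilon_0\le\varepsilon\le1$. Then $\ell\le m$ and $m-m_0\ge\frac12C_0\sqrt{m\ell}$. A sufficiently large absolute $C_0$ therefore ensures
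$$m_0+58\sqrt{m\ell}\le m'. \tag{5}$$
Since $hr/m_0\le a\le\frac12$, we may define
$$\psi=\Psi(hr/m_0)\le\Psi(a),\qquad\beta=\frac{r\psi}{m_0},\qquad q=\frac{h\beta}2\le\frac12.$$
By (2), $\psi=1/(1-q)$. Thus $r/\beta=(1-q)m_0$.

*Construction.* Start at $x_0$. Given $x_j$, put
$$w_j=u(x_j)/\beta,\qquad k_j=\lfloor w_j\rfloor,\qquad\Sigma_j=\sum_{i<j}k_i.$$
Stop if $k_j<M$ or $\Sigma_j+k_j>m'$. Otherwise, let $E_j$ be the span of the next $k_j$ Gaussian vectors defining $\mathcal S$. Given the past, $E_j$ is uniformly distributed. Choose $z_j\in E_j$ as in Lemma 3 and set $x_{j+1}=x_j+z_j$.

Let $J$ be the stopping index. Then $\Sigma_J\le m'$ and $x_J-x_0\in\mathcal S$. We write $\mathbb E_j$ for expectation given the steps before step $j$.

*The construction ends near the boundary.* Consider the increasing concave function
$$V(w)=\frac{w}{1-q}+48\sqrt w.$$
For $j<J$, Lemma 3 gives $\mathbb E_jw_{j+1}\le\bar w_j:=qk_j+6\sqrt{k_j}$. Since $k_j\ge96^2$, we have $576\le\bar w_j\le\frac9{16}k_j$. Hence $0<V'(\bar w_j)\le3$, and
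$$V(\bar w_j)\le\frac{qk_j}{1-q}+12\sqrt{k_j}+36\sqrt{k_j}=V(k_j)-k_j.$$
By concavity,
$$V(w_{j+1})+k_j\le V(w_j)+V'(\bar w_j)\,(w_{j+1}-\mathbb E_jw_{j+1}).$$
The last term is conditionally centered and $45k_j$-subgaussian. Sum over $j<J$ and apply (F3). With probability at least $1-e^{-\ell}$,
$$\Sigma_J+k_J\le\Sigma_J+V(w_J)\le V(w_0)+\sqrt{90m\ell}\le m_0+58\sqrt{m\ell}.$$
By (5), the construction then stopped because $k_J<M$. In particular $u(x_J)\le M\beta$.

*Length of the perturbation.* Put $Z_j=x_j-x_0$ and $b_j=|z_j|\,|P_{E_j}Z_j|/|Z_j|$, with $b_j=0$ when $Z_j=0$. Then $|Z_{j+1}|^2\le(|Z_j|+b_j)^2+|z_j|^2$. By induction and the triangle inequality in the plane,
$$|Z_J|\le\Big(\sum_{j<J}|z_j|^2\Big)^{1/2}+\sum_{1\le j<J}b_j.$$
The first term is at most $\beta\sqrt{md}$. Given the past, $b_j$ has mean at most $\beta k_j$, and it is $2\beta^2k_j$-subgaussian by (F1). Also $\sum_{1\le j<J}k_j\le m-k_0$ and $\beta k_0\ge r-\beta$. By (F3), with probability at least $1-e^{-\ell}$,
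$$|Z_J|\le\beta\sqrt{md}+\beta m-r+3\beta\sqrt{m\ell}.$$

*Reaching the boundary.* The last $3N$ vectors defining $\mathcal S$ are independent of $x_J$. Split them into $N$ triples. On the event $u(x_J)\le M\beta$, Lemma 5 applies with $s=M\beta$, because $hs=2qM\le M$. Except with probability $(1-c_M)^N\le e^{-\ell}$, some triple spans a vector $z$ with $x_J+z\notin\Omega$ and $|z|\le C_MM\beta\sqrt d$.

The three failure probabilities sum to at most $\delta$. Since $\beta m=(1+\varepsilon_0)\psi r$, outside these events
$$\frac{r_{\mathcal S}}r\le(1+\varepsilon_0)\,\psi\left[\sqrt{\frac dm}\Big(1+\frac{C_MM}{\sqrt m}\Big)+1+3\sqrt{\frac\ell m}\right]-1.$$
As $d\ge m$, this is at most $(1+\varepsilon)\psi\sqrt{d/m}+\psi-1$ for a sufficiently large absolute $C$. ∎

### A.2 Proof of Theorem 1(b) (lower bound)

From now on $u=\operatorname{dist}(\cdot,\mathscr B)$ again. The following form of Gordon's inequality is not new, but we include its short proof.

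**Lemma 6.** *Let $F:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, let $T\subset\mathbb S^{k-1}$ be countable, and let $c:T\to\mathbb R$ be bounded. Let $\Gamma\in\mathbb R^{n\times k}$, $g\in\mathbb R^n$, $g'\in\mathbb R^k$ and $\xi\in\mathbb R$ be independent and standard Gaussian. Then*
$$\inf_{\theta\in T}\big[F(\Gamma\theta)+c(\theta)\big]+\xi\quad\text{stochastically dominates}\quad F(g)+\inf_{\theta\in T}\big[\langle g',\theta\rangle+c(\theta)\big].$$

*Proof.* By approximation, we may take $T$ finite and $F$ smooth with bounded derivatives. Let $\phi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with bounded derivatives. For $z_\theta\in\mathbb R^n$ and $\xi_\theta\in\mathbb R$, put
$$\Phi=\prod_{\theta\in T}\phi_\theta,\qquad\phi_\theta=\phi\big(F(z_\theta)+c(\theta)+\xi_\theta\big).$$
Evaluate $\Phi$ at $(z_\theta,\xi_\theta)=\sqrt t\,(\Gamma\theta,\xi)+\sqrt{1-t}\,(g,\langle g',\theta\rangle)$. Between indices $\theta$ and $\vartheta$, the covariance of the first family minus that of the second is $(1-\langle\theta,\vartheta\rangle)\operatorname{diag}(-I_n,1)$. Gaussian integration by parts gives
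$$\frac d{dt}\mathbb E\Phi=\frac12\sum_{\theta\ne\vartheta}(1-\langle\theta,\vartheta\rangle)\,\mathbb E\Big[\big(1-\nabla F(z_\theta)\cdot\nabla F(z_\vartheta)\big)\,\phi'_\theta\phi'_\vartheta\prod_{\omega\ne\theta,\vartheta}\phi_\omega\Big]\ge0.$$
Compare $t=0$ with $t=1$, and let $\phi$ tend to the indicator of an open half-line. ∎

**Lemma 7.** *Let $\ell=\ln(4d/\delta)$, $\mu=\sqrt m+8\sqrt\ell$ and $t>0$. If $\mathbb E\,u(x_0+\rho v)\ge t\mu/\sqrt d$ for all $\rho\in[0,t]$, then $r_{\mathcal S}\ge t$ with probability at least $1-\delta$.*

*Proof.* If $\mu\ge\sqrt d$, the hypothesis at $\rho=0$ gives $r_{\mathcal S}\ge r\ge t$. So assume $\mu<\sqrt d$. We may also assume that the compact set $K=\{z:|z|\le t,\ x_0+z\in\mathscr B\}$ is nonempty.

Let $F$ be the distance to the cone $\mathbb R_+K$, and write $\mathcal S$ as the range of a Gaussian matrix $G$. If $r_{\mathcal S}\le t$, then $\min_{|\theta|=1}F(G\theta)=0$. Apply Lemma 6 to a dense subset of $\mathbb S^{m-1}$, with $c=0$. Since $\mathbb P(\xi\le0)=\frac12$,
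$$\mathbb P(r_{\mathcal S}\le t)\le2\,\mathbb P\big(F(g)\le|g'|\big). \tag{6}$$
Write $g=|g|v$. For $z\in K$, the distance from $v$ to the ray $\mathbb R_+z$ equals $|z-\rho v|/|z|$, where $\rho=\langle z,v\rangle_+\le t$. Therefore
$$F(g)\ge\frac{|g|}t\min_{0\le\rho\le t}u(x_0+\rho v).$$
Apply (F1) at the radii $it/d$, $1\le i\le d$, and use that $u$ is 1-Lipschitz. Except with probability $de^{-\ell}$, the minimum is at least
$$\frac{t\mu}{\sqrt d}-t\sqrt{\frac{2\ell}{d-1}}-\frac td\ge\frac t{\sqrt d}\,(\mu-3\sqrt\ell).$$
By (F1) and (F2), $|g|\ge\sqrt d-3\sqrt\ell$ and $|g'|\le\sqrt m+\sqrt{2\ell}$, except with probability $2e^{-\ell}$. On all these events,
$$F(g)\ge\big(1-3\sqrt{\ell/d}\big)(\mu-3\sqrt\ell)\ge\mu-6\sqrt\ell>|g'|.$$
So the right side of (6) is at most $2(d+2)e^{-\ell}\le\delta$. ∎

**Proof of the lower bound.** We may assume $\kappa_-<\infty$. Put $a=\kappa_-rd/m$, $\psi=\Psi(-a)\le1$ and $t=\psi r\sqrt d/\mu\le\psi t_0$. For $\rho\le t$, the definition of $\kappa_-$ and (2) give
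$$\mathbb E\,u(x_0+\rho v)\ge r\big(1-\tfrac a2\psi^2\big)=r\psi=t\mu/\sqrt d.$$
Lemma 7 applies, and $\mu\le(1+\varepsilon')\sqrt m$ once $C\ge12$. ∎

### A.3 Proof of Theorem 2 and Corollary 1 (noisy datapoints)

The distance $r(X)$ may be spread over arbitrarily many scales, so a fixed error probability at each scale cannot be summed. We first strengthen Lemma 6 so that the error at a given scale is proportional to the probability of that scale.

Let $e_0$ be the first basis vector of $\mathbb R^{m+1}$. Let $T_s\subset\mathbb S^m$ be the closed cap of angular radius $s$ around $e_0$.

**Lemma 8 (crossing a layer).** *Let $F:\mathbb R^n\to\mathbb R$ be 1-Lipschitz and let $\Gamma$ be an $n\times(m+1)$ Gaussian matrix. Let $\lambda\ge3$, $\eta=e^{-\lambda^2/2}$ and $\mu_0=\sqrt{m+1}+1+\lambda$. For all $s>0$ and $b\in\mathbb R$,*
$$\mathbb P\Big(F(\Gamma e_0)\ge b+\mu_0s,\ \min_{\theta\in T_s}F(\Gamma\theta)\le b\Big)\le66\,\eta\;\mathbb P\big(b<F(\Gamma e_0)<b+\mu_0s\big).$$

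*Proof.* Call the event on the left a *crossing*, and let $\pi$ be its probability. Let $p$ be the probability on the right. We may assume $\pi>0$.

*Step 1: a bound without the factor $p$.* Put $D=F(\Gamma e_0)-\min_{T_s}F(\Gamma\theta)$ and $c_0=(\mu_0-1)s$. Apply Lemma 6 to a countable dense subset of $T_s$ containing $e_0$, with $c(e_0)=-c_0$ and $c=0$ elsewhere. The first infimum equals $F(\Gamma e_0)-c_0-(D-c_0)_+$. The second has the same form, with $\langle g',e_0\rangle$ in place of $F(\Gamma e_0)$ and $\max_{T_s}\langle g',e_0-\theta\rangle\le s|g'|$ in place of $D$. Taking expectations and using (F1),
$$\mathbb E(D-c_0)_+\le s\,\mathbb E\big(|g'|-\sqrt{m+1}-\lambda\big)_+\le s\int_\lambda^\infty e^{-x^2/2}dx\le s\eta.$$
By Markov's inequality,
$$\mathbb P(D\ge\mu_0s)\le\eta. \tag{7}$$
This holds for every 1-Lipschitz function in every dimension. In particular $\pi\le\eta$.

*Step 2: a fixed direction rarely crosses.* Put $A_0=\{F\le b\}$ and $A_1=\{F\ge b+\mu_0s\}$. Call $\Gamma$ *stable at $\theta$* if $\Gamma e_0$ and $\Gamma\theta$ both lie in $A_0$ or both lie in $A_1$.

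Let $\bar F$ be $F$ truncated to $[b,b+\mu_0s]$. Its gradient vanishes almost everywhere on $A_0\cup A_1$, so $\mathbb E|\nabla\bar F(g)|\le p$. Fix $\theta\in T_s$ and join it to $e_0$ by a unit-speed geodesic $\theta(t)$ of length at most $s$. As in the Maurey–Pisier argument, $\Gamma\theta(t)$ and $\Gamma\theta'(t)$ are independent standard Gaussian vectors. Integrating along the geodesic gives
$$\mathbb E|\bar F(\Gamma\theta)-\bar F(\Gamma e_0)|\le sp.$$
So the two points lie in opposite sets with probability at most $p/\mu_0\le p$. Each lies outside $A_0\cup A_1$ with probability $p$. Hence $\Gamma$ is stable at $\theta$ with probability at least $1-3p$.

*Step 3: amplification by parity.* We claim that
$$\pi\le11\eta\,(\pi+3p). \tag{8}$$
If $\pi+3p>1$, this follows from Step 1. Otherwise put $N=\lfloor1/(\pi+3p)\rfloor$, and stack $N$ independent copies $\Gamma^1,\dots,\Gamma^N$ into an $nN\times(m+1)$ Gaussian matrix $\boldsymbol\Gamma$.

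Consider the points of $(A_0\cup A_1)^N$. Let $Q_0$ consist of those with an even number of blocks in $A_1$, and $Q_1$ of those with an odd number. A point of $Q_0$ and a point of $Q_1$ have some block in opposite sets, so $\operatorname{dist}(Q_0,Q_1)\ge\mu_0s$.

When $\Gamma^i$ has a crossing, let $\theta_i$ be the lexicographically first point of $T_s$ with $\Gamma^i\theta_i\in A_0$. Let $H_i$ be the event that $\Gamma^i$ has a crossing, while every other copy has no crossing and is stable at $\theta_i$. These events are disjoint. Conditioning on $\Gamma^i$ and using Step 2,
$$\mathbb P(H_i)\ge\pi(1-\pi-3p)^{N-1}\ge\pi(1-1/N)^{N-1}\ge\pi/e.$$
On $H_i$, one of $\boldsymbol\Gamma e_0$ and $\boldsymbol\Gamma\theta_i$ lies in $Q_0$ and the other in $Q_1$. So the event in (7) occurs for $\boldsymbol\Gamma$ and one of the two functions $\operatorname{dist}(\cdot,Q_0)$, $\operatorname{dist}(\cdot,Q_1)$. It follows that $N\pi/e\le2\eta$. Since $N\ge1/(2(\pi+3p))$ and $4e<11$, this proves (8).

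Finally, $\lambda\ge3$ gives $11\eta\le\frac12$, so (8) yields $\pi\le66\eta p$. ∎

**Proof of Theorem 2.** Translate and rescale so that $x_0=0$ and $\sigma=1$. Write $\mathcal S$ as the range of a Gaussian matrix $G$, and put $\Gamma=(X,G)$. Take $\lambda=C_1\sqrt{\ln(2m/\delta)}$, let $\eta$ and $\mu_0$ be as in Lemma 8, and set
$$\mu=\mu_0+2,\qquad R=\sqrt d+\mu.$$
For a large absolute $C_1$ we have $\lambda\ge3$ and $(66\mu^2+2)\eta\le\delta$. For a large absolute $C$ we then have $\mu\le(1+\varepsilon)\sqrt m$. By (F2), the event
$$\mathcal G=\big\{\|\Gamma\|\le R\ \text{ and }\ |Gy|\ge(\sqrt d-\mu)|y|\text{ for all }y\big\}$$
has probability at least $1-2\eta$.

Let $\rho=\inf\{|y|:X+Gy\in\mathscr B\}$, which is attained when it is finite. We will bound the probability of
$$\mathcal E=\mathcal G\cap\big\{u(X)>\mu\rho+\tfrac12R\rho^2\big\}.$$
For $s>0$ define
$$\omega(s)=\frac{u(X)}s-\frac{Rs}2,\qquad W(s)=\frac\mu s+R.$$
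The weight $W$ is deterministic. If $u(X)=0$, then $\omega<0$. Otherwise $\omega$ decreases from $+\infty$ to $-\infty$, with $|\omega'|=\omega/s+R$. Consequently
$$|\omega'|\le W\le\mu|\omega'|\qquad\text{wherever }1\le\omega\le\mu. \tag{9}$$
Let $\mathcal E_s$ be the crossing event of Lemma 8 for $F=u$ and $b=s+Rs^2/2$. Its first condition reads $\omega(s)\ge\mu-1$, and the lemma gives
$$\mathbb P(\mathcal E_s)\le66\eta\,\mathbb P\big(1<\omega(s)<\mu\big). \tag{10}$$

Suppose that $\mathcal E$ occurs. Then $0<\rho<\infty$ and $\omega(\rho)>\mu$. Choose $y$ with $|y|=\rho$ and $X+Gy\in\mathscr B$, and put $\theta=(1,y)/\sqrt{1+\rho^2}$. The angle between $\theta$ and $e_0$ is $\arctan\rho\le\rho$, and
$$u(\Gamma\theta)\le|\Gamma\theta-(X+Gy)|=\big(\sqrt{1+\rho^2}-1\big)|\Gamma\theta|\le\tfrac12R\rho^2.$$
Every $s$ with $\mu-1\le\omega(s)\le\mu$ exceeds $\rho$, so $\mathcal E_s$ occurs for all such $s$. By (9), the integral of $W$ over these $s$ is at least $1$. Thus $\mathbf 1_{\mathcal E}\le\int_0^\infty\mathbf 1_{\mathcal E_s}W(s)\,ds$. Taking expectations and using (10) and then (9),
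$$\mathbb P(\mathcal E)\le66\eta\,\mathbb E\int_0^\infty\mathbf 1_{1<\omega(s)<\mu}\,W(s)\,ds\le66\eta\mu^2.$$

So with probability at least $1-\delta$, the event $\mathcal G$ holds and $r(X)\le\mu\rho+R\rho^2/2$. Put $x=\mu/\sqrt d$ and $a=r(X)\sqrt d/m$. We may assume $x<\frac12$, since otherwise the claimed lower bound is nonpositive. Solving the quadratic inequality with (2) gives
$$\rho\ge\frac{r(X)}\mu\,\Psi\Big(-\frac{R\,r(X)}{\mu^2}\Big)\ge\frac{r(X)}\mu\,\Psi\big(-(1+x)a\big)\ge\frac{r(X)\,\Psi(-a)}{\mu(1+x)}.$$
On $\mathcal G$ we have $r_{\mathcal S}(X)\ge\sqrt d\,(1-x)\rho$. Since $(1-x)/(1+x)\ge1-2x$,
$$r_{\mathcal S}(X)\ge\Psi(-a)\Big(\frac{\sqrt d}\mu-2\Big)r(X).$$
The theorem follows from $\mu\le(1+\varepsilon)\sqrt m$. ∎

**Proof of Corollary 1.** Almost surely $X\notin\mathscr B$, and Lemma 1(i) gives $\kappa_+\le\bar\kappa$ at $X$. Take $\delta=1/m$. Apply Theorem 1(a) conditionally on $X$, together with Theorem 2. Both error parameters tend to zero, both arguments of $\Psi$ tend to zero in probability, and $\sqrt{d/m}\to\infty$. ∎

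### A.4 Useful results

A random variable $Y$ is *$V$-subgaussian* if $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2V/2}$ for all real $t$. Each of its one-sided deviations from the mean then exceeds $\sqrt{2V\ell}$ with probability at most $e^{-\ell}$.

**(F1)** A 1-Lipschitz function of a standard Gaussian vector is 1-subgaussian. A 1-Lipschitz function of a uniform point of $\mathbb S^{n-1}$, $n\ge2$, is $1/(n-1)$-subgaussian. Both follow from logarithmic Sobolev inequalities by Herbst's argument [16].

**(F2)** In $\mathbb R^n$ we have $\sqrt n-1\le\mathbb E|g|\le\sqrt n$. For an $n\times k$ Gaussian matrix $G$ and $\lambda\ge0$, each of the events $\|G\|>\sqrt n+\sqrt k+\lambda$ and $\min_{|y|=1}|Gy|<\sqrt n-\sqrt k-\lambda$ has probability at most $e^{-\lambda^2/2}$ [17].

**(F3)** Let $D_j$ be finitely many martingale differences. Suppose that $D_j$ is conditionally $V_j$-subgaussian, where $V_j$ is determined by the past and $\sum_jV_j\le V$ for a constant $V$. Then $\mathbb P(\sum_jD_j>\sqrt{2V\ell})\le e^{-\ell}$. This follows from Markov's inequality for the supermartingale $\exp(t\sum D_j-t^2\sum V_j/2)$.

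**(F4)** A locally semiconcave function has a second-order Taylor expansion almost everywhere. Its distributional Hessian is a measure with nonpositive singular part, whose absolutely continuous part is the pointwise Hessian (Alexandrov's theorem; see [18, Chapter 6]).

**Proof of Lemma 1.** (i) The function $u^2-|x|^2$ is concave, so $u$ is locally semiconcave in $\Omega$. By (F4), it suffices to bound $\Delta u$ at a point $x\in\Omega$ where $u$ has a second-order expansion.

Let $p$ be a nearest point of $\Omega^c$. It lies on some $\mathscr B_k\subset\Omega^c$, and $n=(x-p)/u(x)$ is normal to $\mathscr B_k$ there. If $e$ is a unit principal direction with curvature $c$, then $\mathscr B_k$ contains points $p+te-(ct^2/2+o(t^2))n$. Hence
$$u(x+te)\le u(x)+ct^2/2+o(t^2),$$
which gives $\partial_{ee}u(x)\le c$. Similarly, $u(x+tn)\le u(x)+t$ for small $|t|$ gives $\partial_{nn}u(x)\le0$. Summing over these directions gives $\Delta u(x)\le(d-1)\bar\kappa$.

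(ii) The inscribed balls bound every principal curvature by $\kappa$ in absolute value, so $\kappa_+\le\kappa$ by (i).

For $r<R<1/\kappa$, the class of $x_0$ contains a ball $\mathbb B(z,R)$ tangent to $\mathscr B$ at a point nearest to $x_0$. Then $|x_0-z|=R-r$, and $u(x)\ge R-|x-z|$ for all $x$. By Jensen's inequality,
$$\mathbb E\,u(x_0+\rho v)\ge R-\sqrt{(R-r)^2+\rho^2}\ge r-\frac{\rho^2}{2(R-r)}.$$
Letting $R\uparrow1/\kappa$ gives $\kappa_-\le\kappa/(1-\kappa r)$. ∎
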